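# A sharp threshold for the independence of eigenmodes in Langevin-trained regression with power-law spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Kramp, Lindner and Helias (2026) derived a dynamical mean-field theory for Langevin training of a linear model with kernel eigenvalues $\eta_i=i^{-1-\alpha}$. It replaces the eigenmodes by independent Gaussian processes, and a field-theoretic argument suggests that this is exact in high dimension. We determine for which modes the joint law of the entire trajectories is correct. For $P$ samples and training times $1\le T\le P^{\alpha-\varepsilon}$, under bounds on the teacher and the weight decay, the answer changes at

$$m_*=\big(P\,T^{2\alpha+4}\big)^{1/(2\alpha^2+4\alpha+1)}.$$

If $m\gg m_*$, the joint law of all modes beyond $m$ approaches the mean-field law in relative entropy, with an explicit rate and regardless of the number of features. If $m\ll m_*$, its total variation distance from every product law tends to one. The modes beyond the threshold carry almost all of the test error. We also prove a non-asymptotic entropy bound for general spectra.

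## 1. Introduction

Covariance spectra of images and text often decay like a power of the rank, and linear models with such spectra reproduce the scaling laws seen in large networks. Kramp, Lindner and Helias (2026), henceforth KLH, study these models under Langevin training. Their main result is a set of effective equations of motion in which each eigenmode is an independent Gaussian process with memory and coloured noise. They deduce scaling laws and an optimal stopping time from it.

Their derivation uses a variational Gaussian approximation and gives no error bound. It also leaves open how many modes can be treated as independent at once. With a summable spectrum the modes are not exchangeable, and the leading ones never become individually negligible.

We answer this question at the level of path laws. Specifically, we

- bound the relative entropy between the true and the effective trajectories of any set of modes (Theorem 1),
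- show that every mode follows its effective process in mean square (Proposition 2),
- and prove our main result, that for power laws the joint description is correct beyond the mode $m_*$ and fails before it (Theorem 3).

The proofs are in the appendices.

## 2. Related works

Among static results, the learning curves of Canatar, Bordelon and Pehlevan (2021) were made rigorous and dimension-free by Cheng and Montanari (2022) and by Misiakiewicz and Saeed (2024).

On the dynamical side, Bordelon, Atanasov and Pehlevan (2024) and Paquette et al. (2024) obtain loss curves for power-law data. Cheng (2026) proves non-asymptotic risk formulas for analytic spectral filters, including gradient flow with power-law spectra. These results concern the risk and do not identify the joint law of the modes. Our Lemma 5 is a resolvent estimate of the kind found there and in Atanasov et al. (2025). We include its proof because we need it uniformly along an unbounded line.

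Laws of trajectories were studied for spin glasses by Ben Arous and Guionnet (1995), and with rates, for asymmetric couplings, by Arnese and Hu (2026). For regression they were studied by Celentano, Cheng and Montanari (2021), Fan et al. (2025) and Bosch (2026). These regression results assume that sample size and dimension are proportional and that the time horizon is fixed, or add a stability hypothesis. They give weak or Wasserstein convergence. Theorem 3 allows a decaying spectrum, a horizon growing like a power of $P$, and arbitrarily many modes in total variation.

Asking how many coordinates are jointly independent goes back to Ben Arous and Zeitouni (1999). We bound entropy through conditional drifts, as in Föllmer (1985) and Lacker (2023), and use the innovations of Kailath (1968). Our lower bound uses a split-sample statistic in the spirit of Li and Chen (2012).

## 3. Setup

The feature matrix $X\in\mathbb R^{P\times N}$ has independent entries $X_{\nu i}\sim\mathcal N(0,\eta_i)$, where $\eta_1\ge\dots\ge\eta_N>0$. Its columns are $x_i$, and $Q=X^\top X$. Fix a teacher $\bar w$, an inverse temperature $\beta<\infty$ and a weight decay $\lambda\ge0$, which is $1/(g\beta)$ in KLH. The discrepancy $v=\bar w-w$ between teacher and student obeys

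$$\mathrm dv=\big[-(Q+\lambda)v+\lambda\bar w\big]\mathrm dt+\sqrt{2/\beta}\,\mathrm dB,\qquad v(0)=\bar w, \tag{1}$$

with $B$ a standard Brownian motion. The test error is $\frac12\sum_i\eta_iv_i^2$.

For a set $S$ of modes, $\mathbb P_S$ is the law of $(v_i(t))_{i\in S,\,t\le T}$, averaged over $X$. We assume that $P$ exceeds an absolute constant and that, for some $M\ge1$,

$$\lambda T\le M,\qquad \beta\max_i\bar w_i^2\le MT,\qquad T\sum_{i>P/4}\eta_i\le M. \tag{A}$$

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $M$, and also on $\alpha$ when the spectrum is a power law. In particular they do not depend on $N$. The effective number of learned modes is

$$d=\sum_i\frac{PT\eta_i}{1+PT\eta_i}\le CP.$$

## 4. Theory

### 4.1 Background

The memory kernel $K$ of KLH has Laplace transform $K(z)$, where $z$ is the Laplace variable plus $\lambda$. Up to their sign convention for $G_i$, it solves

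$$\frac1{K(z)}=1+\sum_i\eta_iG_i(z),\qquad G_i(z)=\frac1{z+P\eta_iK(z)}. \tag{2}$$

This is the Marchenko–Pastur equation. It has a unique solution of the form $K(z)=\int\frac z{z+x}\,\nu(\mathrm dx)$ with $\nu$ a probability measure on $[0,\infty)$, and $\nu$ has compact support (Silverstein and Bai, 1995). The effective processes are

$$\mathrm dv_i^*=\big[-\lambda v_i^*-P\eta_iK*v_i^*+\lambda\bar w_i+n_i\big]\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_i,\qquad v_i^*(0)=\bar w_i. \tag{3}$$

The $n_i$ are centred Gaussian processes, independent of each other and of $B$, with covariance $\eta_iD$, where

$$D=P\,K*\bar C*K^\top,\qquad \bar C(t,s)=\sum_i\eta_i\,\mathbb E\,v_i^*(t)v_i^*(s). \tag{4}$$

Appendix A shows that these equations are well posed. We write $\mathbb Q_S$ for the law of $(v_i^*)_{i\in S}$ on $[0,T]$. It is a product measure.

### 4.2 Joint law of the modes

Let $H$ denote relative entropy. Total variation, normalized to be at most one, satisfies $\mathrm{TV}\le\sqrt{H/2}$.

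**Theorem 1.** *Under (A), for every set $S$ of modes,*

$$H(\mathbb P_S\,|\,\mathbb Q_S)\le C\,(1+d)\sum_{i\in S}(T\eta_i)^2 .$$

For a power law and $T\asymp P^\alpha$, this covers any $o(P)$ modes with indices above $cP$.

### 4.3 Time dynamics of the generalization error

**Proposition 2.** *Under (A), drive (1) and (3) by the same $B$. Then for every $i$,*

$$\mathbb E\int_0^T(v_i-v_i^*)^2\,\mathrm dt\le C\,\frac dP\,\mathbb E\int_0^Tv_i^2\,\mathrm dt,\qquad \frac1T\,\mathbb E\int_0^T\eta_iv_i^2\,\mathrm dt\asymp\frac1{\beta P}\,\frac{PT\eta_i}{1+PT\eta_i}.$$

Thus the expected test error, averaged over time, has order $d/(\beta P)$. The first $m$ modes contribute a fraction $O(m/d)$ of it.

## 5. Neural scaling laws

### 5.1 The threshold

Put $a=1+\alpha$ with $\alpha>0$, so that $m_*=(PT^{2(a+1)})^{1/(2a^2-1)}$. Write $\mathbb P_{>m}$ and $\mathbb Q_{>m}$ when $S=\{m+1,\dots,N\}$.

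**Theorem 3.** *Let $\eta_i=i^{-a}$, $N\ge P$ and $1\le T\le MP^\alpha$. Assume $\lambda T\le M$ and $\beta\max_i\bar w_i^2\le MT$.*

*(i) For every integer $m\ge m_*$,*

$$H(\mathbb P_{>m}\,|\,\mathbb Q_{>m})\le C\Big(\frac{m_*}{m}\Big)^{(2a^2-1)/(a+1)}.$$

*(ii) Let $P\to\infty$, with $M$ and $\alpha$ fixed and all other parameters free to vary. Suppose that $m/m_*\to0$ and that $m\le P^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Then*

$$\inf_{\Pi}\ \mathrm{TV}(\mathbb P_{>m},\Pi)\to1,$$

*where $\Pi$ ranges over all laws with independent modes.*

These hypotheses imply (A) with a larger constant. With $\tau=T/P^\alpha$ we have

$$m_*=P\,\tau^{2(a+1)/(2a^2-1)},\qquad d\asymp P\,\tau^{1/a}. \tag{5}$$

So if $T\le P^{\alpha-\varepsilon'}$ for a fixed $\varepsilon'>0$, the condition $m\le P^{1-\varepsilon}$ is automatic and $m_*$ is the exact scale of the transition. Also $m_*/d\to0$ whenever $\tau\to0$.

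KLH simulate $\alpha=1/2$, for which $m_*=P^{2/7}T^{10/7}$ and $d\asymp(PT)^{2/3}$. At fixed $T$, Theorem 1 alone would require $m\gg P^{1/3}$.

### 5.2 Origin of the exponent

This paragraph is heuristic. About $p=(P/\omega)^{1/a}$ modes contribute to the training residuals at frequency $\omega$. The covariance of the noise they exert on mode $i$ therefore has relative fluctuations $p^{-1/2}$, which (4) ignores. The ratio of this noise to the thermal noise is $\eta_ip/\omega$. At high frequencies the thermal noise hides the fluctuations, and at low frequencies there are few independent time windows in which to see them. They are most visible when $\eta_ip=\omega$, that is, when $p=(Pi^a)^{1/(a+1)}$. Mode $i$ then contributes an entropy $(T\omega)^2/p=T^2\eta_i^2p$. The sum over $i>m$ has order one at $m=m_*$.

### 5.3 Early stopping

KLH predict the optimal stopping time $t^*=\beta\alpha/(2+2\alpha)$, which lies in $[0,T]$ for $T=\beta$. Take a bounded teacher, $g\ge1/M$ and $1\le\beta\le P^{\alpha-\varepsilon}$. Proposition 2 then gives a time-averaged error of order $(P\beta)^{-\alpha/(1+\alpha)}$, in agreement with their scaling law.

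Now choose $m_*\ll m\ll d$. The modes beyond $m$ carry all but a vanishing fraction of this error. By Theorem 3, every functional of their trajectories has the mean-field law up to $o(1)$ in total variation. Examples are their part of the realized loss curve and the random time at which that part is smallest.

## 6. Discussion

For $T\ll P^\alpha$, the effective equations of KLH describe every mode in mean square. As a joint law they are correct beyond the mode $m_*$. Below that scale no other choice of independent processes can repair them.

The results assume Gaussian features and positive temperature, and they concern laws averaged over the data. When $T$ is within a subpolynomial factor of $P^\alpha$, Theorem 3 determines only the exponent of the threshold. We do not treat $T\gg P^\alpha$.

# Appendix

## A. Conventions and the effective process

Rescale time by $1/T$, $X$ by $\sqrt T$, $\lambda$ by $T$, and $v,\bar w$ by $\sqrt{\beta/2T}$. Equations (1)–(4) keep their form, with horizon one and unit noise. From now on $\eta_i$ is the rescaled eigenvalue, so $\lambda$, $\bar w_i^2$ and $\sum_{i>P/4}\eta_i$ are at most $M$.

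Put $\mu_i=P\eta_i$ and $\Sigma=\operatorname{diag}(\mu_i)$, so that $X=P^{-1/2}Z\Sigma^{1/2}$ with $Z$ standard Gaussian. Let $r=Xv$ be the vector of residuals. We write $\|\cdot\|$ for the $L^2[0,1]$ norm or the operator norm, and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. Concavity of the trace function gives

$$\mathbb E\operatorname{tr}Q(Q+x)^{-1}\le d(x):=\sum_j\frac{\mu_j}{\mu_j+x},\qquad d(1)=d. \tag{6}$$

We use the transform $\hat f(z)=\int_0^\infty e^{-(z-\lambda)t}f(t)\,\mathrm dt$ on the line $z=1+\lambda+\mathrm i\omega$. By Plancherel, $\|f\|^2\le C\int|\hat f|^2\mathrm d\omega$. A prime denotes evaluation at a second point $z'$ of the line. Convolution kernels and their transforms share a letter. With $R=(z+Q)^{-1}$ and $\chi=z/(z-\lambda)$,

$$\hat v=R(\chi\bar w+\hat\zeta),\qquad \hat\zeta=\int_0^\infty e^{-(z-\lambda)t}\,\mathrm dB,\qquad |\chi|\le C. \tag{7}$$

**Bounds on $K$.** Let $k(z)$ be an average of the functions $z/(z+x)$, $x\ge0$, and let $\operatorname{Re}z\ge1$. Then $|k|\le1$, $\operatorname{Re}k\ge k(1)$, and $\arg k$ lies between $0$ and $\arg z$. Hence, if $k(1)\ge c$,

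$$|z+\mu k|\asymp|z|+\mu\qquad(\mu\ge0). \tag{8}$$

This applies to $K$, because (2) gives $1\le K(1)+\frac14+MK(1)$.

Define $\gamma=P^{-1}KK'\sum_j\mu_j^2G_jG_j'$. Since $\operatorname{Re}(z/K)\ge0$, we have $|\mu_jKG_j|^2\le\operatorname{Re}(\mu_jKG_j)$. Also $P^{-1}\sum_j\mu_jKG_j=1-K$. By Cauchy–Schwarz,

$$|\gamma|\le1-K(1)\le1-c. \tag{9}$$

**Well-posedness.** The kernel $K$ is a unit mass at zero minus a smooth function, so (3) is a linear Volterra equation. Let $T_j$ be convolution with the smooth kernel $K*G_j$. Substituting the solution of (3) in (4) gives

$$D=\sum_j\mu_j\big(\bar y_j\otimes\bar y_j+T_jT_j^*\big)+P^{-1}\sum_j\mu_j^2\,T_jDT_j^*,\qquad \bar y_j=K*\mathbb Ev_j^*.$$

This is a Volterra equation in two variables. Picard iteration yields a unique solution, which is locally Lipschitz and satisfies

$$D\succeq\sum_j\mu_jT_jT_j^*. \tag{10}$$

By (9) the iteration also converges in $L^2(e^{-2t-2s}\mathrm dt\,\mathrm ds)$, and

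$$\hat D(z,z')=\frac{KK'}{1-\gamma}\sum_j\mu_jG_jG_j'\Big(\chi\chi'\bar w_j^2+\frac1{z+z'-2\lambda}\Big). \tag{11}$$

## B. Resolvent estimates

We use two facts from Halko, Martinsson and Tropp (2011, Section 10). Let $Z_0$ be a standard Gaussian $P\times n$ matrix. For a fixed matrix $A$,

$$\mathbb E\|Z_0A\|\le\|A\|_F+\sqrt P\,\|A\|. \tag{12}$$

If $P-n\ge4$ and $u\ge1$, then $s_{\min}(Z_0)^{-1}$ exceeds $e\sqrt P\,u/(P-n+1)$ with probability at most $u^{-(P-n)}$.

**Lemma 4.** *Let $\kappa\ge1$ be the least number with $\Sigma\preceq\kappa(Q+1)$. Then $\mathbb E\kappa^{100}\le C$.*

*Proof.* Split the columns into the head $j\le P/2$ and the tail, indexed by $\mathrm h$ and $\mathrm t$. On the tail $\mu_j\le4M$. By (12) and Gaussian concentration, $\|X_{\mathrm t}\|$ has bounded moments. For any vector $y$,

$$|\Sigma^{1/2}y|\le\frac{\sqrt P}{s_{\min}(Z_{\mathrm h})}\big(|Xy|+\|X_{\mathrm t}\|\,|y|\big)+2\sqrt M\,|y|.$$

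The tail bound for $s_{\min}$ finishes the proof. ∎

**Random signs.** Multiplying $(x_j,\bar w_j,B_j,v_j)$ by a sign maps solutions of (1) to solutions. It preserves the law of $(X,B)$ and leaves $r$, $x_jx_j^\top$ and $D$ unchanged. In the expectation of any quantity invariant under these flips, we may therefore give the $\bar w_j$ independent random signs.

Let $\mathbb E_\circ$ average over these signs and $B$, given $X$. Then $v$ is linear in the signs and $B$. Khintchine's inequality gives $\mathbb E_\circ|Y_1|^2|Y_2|^2\le3\,\mathbb E_\circ|Y_1|^2\,\mathbb E_\circ|Y_2|^2$ for Hilbert-valued linear functions $Y_1,Y_2$ of $v$. By (7), and because $\int|z+q|^{-2}\mathrm d\omega\le\pi/(1+q)$,

$$\mathbb E_\circ\hat v\hat v^*\preceq CRR^*,\qquad \int\mathbb E_\circ|\hat v_i|^2\mathrm d\omega\le\frac{C\kappa}{1+\mu_i},\qquad \int_0^1\mathbb E_\circ rr^\top\mathrm dt\preceq C. \tag{13}$$

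Now put $\mathcal K=z(z+XX^\top)^{-1}=1-XRX^\top$ and $G=\operatorname{diag}(G_j)$. For a fixed real vector $u$, let

$$s_u^2=\sum_j\frac{\mu_ju_j^2}{(|z|+\mu_j)^2},\qquad \sigma^2=\sum_js_{e_j}^2.$$

Note that $\int\sigma^2\mathrm d\omega\le Cd$.

**Lemma 5.** *With errors measured in $L^2$, uniformly in $z$ and $z'$:*

- *(a) $\operatorname{tr}\mathcal K=PK+O(1)$;*
- *(b) $e_i^\top(R-G)u=O(s_{e_i}s_u/\sqrt P)$;*
- *(c) $u^\top RQR'u=\dfrac{KK'}{1-\gamma}\,u^\top\Sigma GG'u+O(s_us_u'/\sqrt P)$.*

*Proof.* Put $A=\Sigma^{1/2}R\Sigma^{1/2}$, $W=XR\Sigma^{1/2}$, $\theta=\Sigma^{1/2}Ru$ and $\rho=XRu=P^{-1/2}Z\theta$. Then $\|\mathcal K\|\le1$, $\|A\|\le\kappa$ and $\|W\|\le\sqrt\kappa$. With $y=(z+\Sigma)^{-1}u$,

$$\theta=(1+A)\Sigma^{1/2}y-W^\top Xy,\qquad \rho=\mathcal KXy+W\Sigma^{1/2}y.$$

So $|\theta|$ and $|\rho|$ are $O(s_u)$ in $L^{32}$. This and Lemma 4 justify each use of Hölder's inequality below.

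*Fluctuations.* The derivatives in a direction $\dot Z$ are

$$\begin{aligned}\sqrt P\,\dot\theta&=-A\dot Z^\top\rho-W^\top\dot Z\theta,&\sqrt P\,\dot\rho&=\mathcal K\dot Z\theta-W\dot Z^\top\rho,\\ \sqrt P\,\dot A&=-A\dot Z^\top W-W^\top\dot ZA,&\sqrt P\,\dot W&=\mathcal K\dot ZA-W\dot Z^\top W,\\ \sqrt P\,\dot{\mathcal K}&=-W\dot Z^\top\mathcal K-\mathcal K\dot ZW^\top.\end{aligned}$$

The derivative of $e_i^\top Ru$ is $-P^{-1/2}(\rho_u^\top\dot Z\theta_{e_i}+\rho_{e_i}^\top\dot Z\theta_u)$. Apply the Gaussian Poincaré inequality in $L^4$, using $\|W\|_F\le\sqrt P\|W\|$. It shows that $\operatorname{tr}\mathcal K$ and $\operatorname{tr}\Xi A$, for fixed bounded $\Xi$, are within $O(1)$ of their means. It also shows that the left sides of (b) and (c) are within the stated errors of their means. It remains to compute the means.

*One resolvent.* Let $k=\mathbb E\operatorname{tr}\mathcal K/P$. Choose at least $3P/4$ orthonormal vectors orthogonal to the columns $x_j$, $j\le P/4$, independently of the other columns. Jensen's inequality along these vectors gives $k(1)\ge3/(4+4M)$, so (8) applies to $k$.

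Put $\tilde G=(z+k\Sigma)^{-1}$ and $\xi=P^{-1/2}Z^\top\rho-k\theta$. The equation $(z+Q)Ru=u$ reads

$$Ru=\tilde Gu-\Sigma^{1/2}\tilde G\xi. \tag{14}$$

For a smooth vector $F(Z)$ of polynomial growth, Gaussian integration by parts gives

$$\mathbb E\,\xi^\top F=\mathbb E\Big[\Big(\frac{\operatorname{tr}\mathcal K}P-k\Big)\theta^\top F-\frac{\rho^\top WF}P+\frac1{\sqrt P}\sum_{\nu,j}\rho_\nu\frac{\partial F_j}{\partial Z_{\nu j}}\Big]. \tag{15}$$

Constant $F$ yields $|\mathbb E\xi|\le Cs_u/P$. Taking $u=\sqrt{\mu_j}e_j$ in (14) then gives $|\mathbb EA_{jj}-\mu_j\tilde G_j|\le C|\mu_j\tilde G_j|/P$. Since $d\le CP$, for bounded diagonal $\Xi$ we obtain

$$\mathbb E\operatorname{tr}\Xi A=\operatorname{tr}\Xi\Sigma\tilde G+O(1). \tag{16}$$

Integrating by parts in $\operatorname{tr}XRX^\top=P^{-1/2}\operatorname{tr}WZ^\top$ gives

$$P(1-k)=P^{-1}\mathbb E\big[\operatorname{tr}\mathcal K\operatorname{tr}A-\operatorname{tr}W^\top W\big]=k\operatorname{tr}\Sigma\tilde G+O(1).$$

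Subtracting the identity $P(1-K)=K\operatorname{tr}\Sigma G$ leaves

$$(k-K)\Big(P+\sum_j\mu_jz\,\tilde G_jG_j\Big)=O(1).$$

The argument of each $z\tilde G_jG_j$ has modulus at most $|\arg z|$, so its real part is positive. Hence $k=K+O(1/P)$, which proves (a). We may now replace $k,\tilde G$ by $K,G$ in (14)–(16) and in the definition of $\xi$. Then (14) and the bound on $\mathbb E\xi$ prove (b).

*Two resolvents.* Let $\epsilon=s_us_u'/P$. Integration by parts in $\rho^\top\rho'=P^{-1/2}\rho'^\top Z\theta$ gives

$$\mathbb E\rho^\top\rho'=P^{-1}\mathbb E\big[\operatorname{tr}\mathcal K'\,\theta^\top\theta'-\operatorname{tr}A\,\rho^\top\rho'\big]+O(\epsilon).$$

By (2), (a) and (16), this means $\mathbb E\rho^\top\rho'=KK'\,\mathbb E\theta^\top\theta'+O(\epsilon)$. Next, (14) gives $\theta=\Sigma^{1/2}Gu-\Sigma G\xi$. Using (15) with $F=\Sigma G\theta'$,

$$\mathbb E\theta^\top\theta'=u^\top\Sigma GG'u+P^{-1}\mathbb E\big[\operatorname{tr}(\Sigma GA')\,\rho^\top\rho'\big]+O(\epsilon).$$

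By (16), the trace is $\operatorname{tr}\Sigma^2GG'+O(1)$. Solving the two relations with the help of (9) proves (c). ∎

Let $\mathcal D(t,s)=r(t)^\top r(s)$ and $D_X=\mathbb E[\mathcal D\,|\,X]$. Apply (c) with $u=\bar w$ and with each $u=e_j$, and compare (7) with (11). The $L^2$ norm of $\hat D_X-\hat D$ is then at most $C\sigma\sigma'/\sqrt P$. Plancherel's identity gives, on $[0,1]^2$,

$$\mathbb E\|D_X-D\|_F^2\le Cd^2/P. \tag{17}$$

**Proof of Proposition 2.** We have

$$\hat v_i-\hat v_i^*=e_i^\top(R-G)(\chi\bar w+\hat\zeta)-G_i\hat n_i.$$

By Lemma 5(b) and (11), its mean square is at most $Cs_{e_i}^2\sigma^2/P$. Since $s_{e_i}^2\le1/(1+\mu_i)$, integration gives $\mathbb E\|v_i-v_i^*\|^2\le Cd/(P(1+\mu_i))$.

By (13), $\mathbb E\|v_i\|^2\le C/(1+\mu_i)$. For the reverse bound, Jensen's inequality gives

$$\mathbb Ev_i(t)^2\ge\int_0^t\mathbb E\big[e^{-2s(Q+\lambda)}\big]_{ii}\,\mathrm ds\ge\int_0^te^{-2s(\mu_i+\lambda)}\,\mathrm ds.$$

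Hence $\mathbb E\|v_i\|^2\asymp1/(1+\mu_i)$. Undoing the rescaling gives both claims. ∎

## C. Relative entropy of the trajectories

### C.1 Whitening the effective process

For a path $v_i$, define

$$u_i(t)=v_i(t)-\bar w_i+\int_0^t(\lambda v_i+\mu_iK*v_i-\lambda\bar w_i)\,\mathrm ds.$$

Under $\mathbb Q_S$ we have $\mathrm du_i=n_i\,\mathrm dt+\mathrm dB_i$. Let $h_i$ be the kernel of the optimal linear filter for $n_i$, and put $(L_if)(t)=f(t)-\int_0^th_i(t,s)f(s)\,\mathrm ds$. The kernel is the solution of the Wiener–Hopf equation

$$h_i(t,s)=\eta_i\big(L_iD(\cdot,s)\big)(t),\qquad s\le t. \tag{18}$$

By the innovations theorem (Kailath, 1968), the process defined by $\mathrm db_i=\mathrm du_i-\big(\int_0^th_i(t,s)\,\mathrm du_i(s)\big)\mathrm dt$ is a Brownian motion under $\mathbb Q_S$. Equivalently,

$$L_i(1+\eta_iD)L_i^*=1,\qquad\text{so that}\quad\|L_i\|\le1. \tag{19}$$

The kernel $h_i(t,\cdot)$ is Lipschitz. So $v_i\mapsto u_i$ and $u_i\mapsto b_i$ are, up to a shift, the identity plus a Volterra operator. They are therefore causal bijections of path space with causal inverses.

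Under the true dynamics, $\mathrm db_i=\mathrm dB_i+\Delta_i\,\mathrm dt$ with

$$\Delta_i(t)=L_i\big(\mu_iK*v_i-x_i^\top r\big)(t)-\int_0^th_i(t,s)\,\mathrm dB_i(s).$$

Let $\mathcal F_t$ be generated by $v_S$ up to time $t$. The entropy of a drifted Brownian motion relative to Wiener measure is at most half the expected energy of the drift projected on the process's own filtration (Föllmer, 1985). Hence

$$H(\mathbb P_S\,|\,\mathbb Q_S)\le\frac12\sum_{i\in S}\int_0^1\mathbb E\big(\mathbb E[\Delta_i(t)\,|\,\mathcal F_t]\big)^2\,\mathrm dt. \tag{20}$$

### C.2 Integration by parts under the posterior of the data

Fix $i\in S$ and $t\le1$. Regard the path $v_S$ as given, and solve (1) for the other modes. This gives

$$r=r^0+\mathcal K_c*(X_Sv_S),\qquad \mathcal K_c(z)=z\big(z+X_{S^c}X_{S^c}^\top\big)^{-1},$$

where $r^0$ depends only on $X_{S^c}$ and $B_{S^c}$. The Jacobian of $r(s)$ in $x_i$ is thus the symmetric matrix $V(s)=(\mathcal K_c*v_i)(s)$.

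The drift of $v_S$ is $-X_S^\top r-\lambda(v_S-\bar w_S)$. Let $\mathcal L$ be the Girsanov density of $v_S$ on $[0,t]$, given $(X,B_{S^c})$, relative to Brownian motion. Its logarithm is a polynomial in $x_i$, and

$$\nabla_{x_i}\log\mathcal L=-\int_0^tr\,\mathrm dB_i-\int_0^tVX_S\,\mathrm dB_S.$$

Put $Y=(L_ir)(t)$. Integrate by parts in $x_i$, holding $v_S$, $B_{S^c}$ and the other columns fixed:

$$\mathbb E[x_i^\top Y\,|\,\mathcal F_t]=\eta_i\,\mathbb E\big[(L_i\operatorname{tr}V)(t)+Y^\top\nabla_{x_i}\log\mathcal L\,\big|\,\mathcal F_t\big]. \tag{21}$$

All factors have finite moments. So for almost every value of the fixed variables, the vector field being integrated and its divergence are integrable, and there is no boundary term.

Next work conditionally on $X$, and let $\delta$ be the Skorokhod integral with respect to $B$. We use two standard facts (Nualart, 2006, Section 1.3). First, $F\delta(U)=\delta(FU)+\langle\nabla^BF,U\rangle$, where $\nabla^B$ is the Malliavin derivative. Second, $\mathbb E\delta(U)^2\le3\,\mathbb E\|U\|^2$ when $U$ lies in the Wiener chaoses of order at most two.

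Let $\mathcal E(s)=e^{-s(XX^\top+\lambda)}$. The Malliavin derivative of $r(t')$ with respect to $B_j$ at time $s\le t'$ is $\mathcal E(t'-s)x_j$. Moving $Y$ inside the two stochastic integrals therefore produces the corrections

$$L_i\big(x_i^\top\mathcal E*r\big)(t)\qquad\text{and}\qquad L_i\big(\operatorname{tr}X_SX_S^\top\,\mathcal E*V\big)(t).$$

The resolvent identity gives $\operatorname{tr}\big[X_SX_S^\top(z+XX^\top)^{-1}\mathcal K_c\big]=\operatorname{tr}\mathcal K_c-\operatorname{tr}\mathcal K$. So the second correction equals $L_i(\operatorname{tr}V-\operatorname{tr}\mathcal K*v_i)(t)$, and $\operatorname{tr}V$ cancels in (21). Using (18), we arrive at the exact identity

$$\mathbb E[\Delta_i(t)\,|\,\mathcal F_t]=\eta_i\,\mathbb E\big[\delta(U_t)+(L_if_i)(t)\,\big|\,\mathcal F_t\big], \tag{22}$$

where

$$\begin{aligned}U_t(s)&=\mathbf 1_{s\le t}\Big[e_i\,\big(L_i(\mathcal D-D)(\cdot,s)\big)(t)+X_S^\top V(s)\,(L_ir)(t)\Big],\\ f_i&=x_i^\top\mathcal E*r+(PK-\operatorname{tr}\mathcal K)*v_i.\end{aligned}$$

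Insert (22) in (20) and drop the conditioning by Jensen's inequality. Since $\|L_i\|\le1$,

$$H(\mathbb P_S|\mathbb Q_S)\le C\sum_{i\in S}\eta_i^2\,\mathbb E\Big[\|L_i(\mathcal D-D)\|_F^2+\iint|X_S^\top V(s)r(t)|^2\,\mathrm ds\,\mathrm dt+\|f_i\|^2\Big]. \tag{23}$$

### C.3 The three error terms

The quantities below are invariant under sign flips, so (13) applies to them.

*First term.* Let $r_k$ be the components of $r$ in an eigenbasis of $XX^\top$. For a fixed teacher they are independent given $X$. Therefore

$$\mathbb E\|L_i(\mathcal D-D_X)\|_F^2\le\mathbb E\sum_k\|L_ir_k\|^2\|r_k\|^2\le3\,\mathbb E\sum_k\mathbb E_\circ\|L_ir_k\|^2\,\mathbb E_\circ\|r_k\|^2\le Cd_i,$$

where $d_i:=\mathbb E\|L_ir\|^2$. The contribution of $D_X-D$ is bounded by (17).

*Second term.* Apply Plancherel's inequality in $s$, and then Khintchine's inequality. Since $\|\mathcal K_c(z)\|\le1$, the term is at most

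$$C\,\mathbb E\iint\mathbb E_\circ|\hat v_i|^2\;\mathbb E_\circ|X_S^\top\mathcal K_c(z)r(t)|^2\,\mathrm dt\,\mathrm d\omega\le\frac{C\,\mathbb E\,\kappa\|X_S\|_F^2}{1+\mu_i}\le\frac{C\sum_{j\in S}\mu_j}{1+\mu_i}.$$

*Third term.* By Cauchy–Schwarz and (13),

$$\mathbb E_\circ\|x_i^\top\mathcal E*r\|^2\le C\int_0^1|\mathcal E(s)x_i|^2\,\mathrm ds=C\int_0^1\big[Qe^{-2s(Q+\lambda)}\big]_{ii}\,\mathrm ds\le C.$$

The other part of $f_i$ contributes at most $C\int\mathbb E|PK-\operatorname{tr}\mathcal K|^2|z|^{-2}\mathrm d\omega$, which is bounded by Lemma 5(a).

With $\Theta=\sum_{i\in S}\eta_i\mu_i/(1+\mu_i)$, we have shown that

$$H(\mathbb P_S\,|\,\mathbb Q_S)\le C\sum_{i\in S}\eta_i^2\Big(1+d_i+\frac{d^2}P\Big)+C\,\Theta\sum_{j\in S}\eta_j. \tag{24}$$

**Proof of Theorem 1.** By (6) and (13), $d_i\le\mathbb E\|r\|^2\le Cd$. Also $d^2/P\le Cd$. For the last term, we have $\sum_S\eta_j\le\Theta+d/P$, $\Theta^2\le d\sum_S\eta_i^2$ and $\Theta\le P\sum_S\eta_i^2$. Hence

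$$\Theta\sum_{j\in S}\eta_j\le\min\Big\{2d\sum_{i\in S}\eta_i^2,\ \Big(\sum_{j\in S}\eta_j\Big)^2\Big\}. \tag{25}$$

Substitution in (24) proves the theorem. ∎

## D. Derivation of the scaling law: upper bound

Now $\eta_j=Tj^{-a}$ and $\mu_j=PTj^{-a}$. Since $N\ge P$ and $T\le MP^\alpha$, we have $d(x)\le C(PT/x)^{1/a}$ for all $x>0$, with a matching lower bound for $1\le x\le10\mu_1$. Put

$$p_i=(Pi^a)^{1/(a+1)},\qquad \omega_i=PTp_i^{-a}=\eta_ip_i\le\mu_1.$$

The next lemma says that the filter $L_i$ removes the frequencies below $\omega_i$.

**Lemma 6.** *For every $i$, $d_i\le Cp_i$.*

*Proof.* If $\omega_i\le1$, then $d_i\le Cd\le Cp_i$. So assume $\omega_i>1$. For $\operatorname{Re}z\ge1$ let

$$\Psi(z)=\sum_j\frac{\mu_jz}{(z+\mu_j)^2}=\sum_j\frac1{2+z/\mu_j+\mu_j/z}.$$

We claim that $|\Psi(z)|\ge c\,d(|z|)$. The $j$-th term has real part at least $2\mu_j^2|z|^2/(|z|+\mu_j)^4$. If $|z|\le10\mu_1$, at least $c\,d(|z|)$ indices satisfy $\mu_j\asymp|z|$, and the claim follows. If $|z|>10\mu_1$, then $\operatorname{Re}(z\Psi)\ge\frac12\sum_j\mu_j\ge\frac12|z|\,d(|z|)$.

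Given a function $f$, define $f_0,f_1,\dots,f_N$ by

$$\hat f_0=\frac z{z+\omega_i}\hat f,\qquad \hat f_j=\frac{\omega_i}{z+\omega_i}\,\frac{\sqrt{\mu_j}\,z}{\sqrt{\eta_i}\,(z+\mu_j)^2KG_j\Psi}\,\hat f.$$

By (8), the squared moduli of these multipliers sum to at most

$$C\,\frac{|z|^2}{|z+\omega_i|^2}+C\,\frac{\omega_i^2}{|z+\omega_i|^2}\,\frac{|z|}{\eta_id(|z|)}\le C\,w(z),\qquad w(z):=\min\Big\{1,\frac{|z|}{\omega_i}\Big\}^{1+1/a}.$$

For $|z|\le\omega_i$ we used the lower bound on $d(x)$. For $|z|\ge\omega_i$ we used that $x\,d(x)$ increases and that $\eta_id(\omega_i)\asymp\omega_i$.

The multipliers are thus bounded and analytic in the half-plane. By the Paley–Wiener theorem they define causal operators, and $f=f_0+\sum_j\sqrt{\eta_i\mu_j}\,T_jf_j$ on $[0,1]$.

By (10) and (19), the row operator $L_i\big[1,\sqrt{\eta_i\mu_1}T_1,\dots,\sqrt{\eta_i\mu_N}T_N\big]$ is a contraction. Hence

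$$\|L_if\|^2\le\sum_{j\ge0}\|f_j\|^2\le C\int w\,|\hat f|^2\,\mathrm d\omega.$$

Apply this to each component of $r$. By (13), $d_i\le C\,\mathbb E\int w\operatorname{tr}(QRR^*)\,\mathrm d\omega$. We have $w\le1$ and $\int w|z|^{-2}\mathrm d\omega\le C/\omega_i$, so an eigenvalue $q$ of $Q$ contributes at most $C\min\{1,q/\omega_i\}$. By (6), $d_i\le Cd(\omega_i)\le Cp_i$. ∎

**Proof of Theorem 3(i).** Let $m\ge m_*$ and

$$\mathcal H=T^2m^{1-2a}p_m=(m_*/m)^{(2a^2-1)/(a+1)}.$$

We bound each term of (24) by $C\mathcal H$.

Lemma 6 gives $\sum_{i>m}\eta_i^2(1+d_i)\le C\mathcal H$.

By (5), $p_m\ge P\tau^{2a/(2a^2-1)}$ and $d^2/P\le CP\tau^{2/a}$. Since $\tau\le M$ and $2/a\ge2a/(2a^2-1)$, we get $d^2/P\le Cp_m$. This handles the term with $d^2/P$.

For the last term use (25). If $m\le P$, then $m\le p_m$, so $(\sum_{j>m}\eta_j)^2\le CT^2m^{2-2a}\le C\mathcal H$. If $m>P$, then $d\le CP\le Cp_m$, so $d\sum_{i>m}\eta_i^2\le C\mathcal H$. ∎

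## E. Derivation of the scaling law: lower bound

We prove Theorem 3(ii). Discarding modes cannot increase total variation, and $m_*\ge P^{1/(2a^2-1)}$. So we may assume $m\ge\log P$. Put $p=\lceil p_m\rceil$ and $\omega=\mu_p$. The hypotheses give

$$m\ll p\ll P,\qquad \eta_mp\asymp\omega\ll\mu_m,\qquad \omega^2m/p\asymp\mathcal H\to\infty. \tag{26}$$

In particular $\omega^2\ge p/m\ge P^{\varepsilon/(a+1)}$ for large $P$. Consider the disjoint sets of modes $I=(m,2m]$ and $J=(p,2p]$. Let $\Pi_I,\Pi_J$ be the coordinate projections, and let $\Omega=Q+\lambda$. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to bounds in probability.

### E.1 A test for dependence

Fix a nonzero $f\in C_c^\infty(0,1)$ that is orthogonal to all polynomials of degree less than $\ell$. The integer $\ell$ will be large, depending on $\varepsilon$ and $\alpha$, and constants may now depend on $f$.

Let $n=\lfloor\omega/4\rfloor$. For $e=1,2$ put $\tau_e=(e-1)/2$, and let block $e$ consist of $n$ disjoint windows $[t_k,t_k+1/\omega]$ inside $[\tau_e+\frac14,\tau_e+\frac12]$. With $f_k(t)=\sqrt\omega f(\omega(t-t_k))$, define

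$$\phi_k=\mu_m\int f_kv_I\,\mathrm dt,\qquad \psi_k=\omega\int f_kv_J\,\mathrm dt,$$

$$M_e=\sum_{k\in\text{block }e}\phi_k\psi_k^\top,\qquad \mathcal T=\operatorname{tr}M_1^\top M_2.$$

**Decoupling the blocks.** Let $\Phi_k(s)=\int_s^\infty f_k(t)e^{-(t-s)\Omega}\mathrm dt$. Then

$$\int f_kv\,\mathrm dt=\int_0^1\Phi_k\,\mathrm dB+\Phi_k(0)Q\Omega^{-1}\bar w,$$

where $Q\Omega^{-1}$ is read as $1$ if $\lambda=0$. For $s<t_k$, the vanishing moments of $f$ give

$$\|\Phi_k(s)\|\le C\sup_{q\ge0}(q/\omega)^\ell e^{-q(t_k-s)}\le C\big(\omega(t_k-s)\big)^{-\ell}.$$

In block $e$, drop the teacher term. Also replace the increments of $B$ before $\tau_e$ by those of a fresh Brownian motion on $(-\infty,\tau_e]$, independently for the two blocks. Each coordinate of $\int f_kv\,\mathrm dt$ changes by $O(\omega^{-\ell})$ in $L^2$; for the teacher term this follows from the random signs of Appendix B.

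The numbers $m,p,n,\mu_m,\omega$ are at most polynomial in $P$, and so are the modified variables by (29) below. As $\omega$ grows like a power of $P$, a large $\ell$ makes the change in $\mathcal T$ equal to $o_{\mathbb P}(1)$. We work with the modified variables from now on.

Given $X$, the two blocks are now independent, centred and Gaussian. Write $\tilde F(\xi)$ for the Fourier transform. If $F$ is a combination of the $f_k$ of one block with vector coefficients, Plancherel's identity gives

$$\operatorname{Var}\Big(\int F^\top v\,\mathrm dt\,\Big|\,X\Big)=\frac1{2\pi}\int\tilde F^*(\Omega^2+\xi^2)^{-1}\tilde F\,\mathrm d\xi. \tag{27}$$

### E.2 The covariance is bounded

Let $\mathsf R=(\Omega+\omega)^{-1}$. Let $X_-$, $Q_-$ and $\mathsf R_-$ be the objects obtained by deleting the columns in $I$, and put $\Upsilon=X_I^\top X_-\mathsf R_-$. Block inversion gives

$$\mathsf R=(0\oplus\mathsf R_-)+[1,-\Upsilon]^\top\,\mathsf R_{II}\,[1,-\Upsilon]. \tag{28}$$

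We have $(Q_{II}+\lambda+\omega)^{-1}\preceq\mathsf R_{II}\preceq\kappa/\mu_{2m}$ and $\|Q_{II}\|=O_{\mathbb P}(\mu_m)$. So $\mu_m\mathsf R_{II}$ and its inverse are both $O_{\mathbb P}(1)$.

By (6), $\mathbb E\|X_-\mathsf R_-\|_F^2\le d(\omega)/\omega\le Cp/\omega$. Also $\|X_-\mathsf R_-\|^2\le1/\omega$. Applying (12) to $X_I^\top$, which has $m$ rows and is independent of $X_-$, gives

$$\mathbb E\|\Upsilon\|\le C\sqrt{\eta_m(p+m)/\omega}\le C.$$

Hence $\mu_m\|\Pi_I\mathsf R\|=O_{\mathbb P}(1)$, while $\omega\|\mathsf R\|\le1$.

Now use $(\Omega^2+\xi^2)^{-1}\preceq2(1+\omega^2/\xi^2)\mathsf R^2$ in (27). The $f_k$ have disjoint supports and bounded norms. Their primitives have disjoint supports and norms $O(1/\omega)$. It follows that in each block

$$\big\|\operatorname{Cov}\big((\phi_k,\psi_k)_k\,\big|\,X\big)\big\|=O_{\mathbb P}(1). \tag{29}$$

### E.3 The cross-covariance is large

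The function $x\mapsto\frac1{2\pi}\int|\tilde f(\xi)|^2(x^2+\xi^2)^{-1}\mathrm d\xi$ is continuous on $[0,\infty)$ and comparable to $(1+x)^{-2}$. Write it as $y\,\varphi(y)$ with $y=1/(1+x)$. Then $\varphi$ is continuous on $[0,1]$ and $\varphi(y)\asymp y$. By (27), for every $k$,

$$\Gamma:=\mathbb E[\phi_k\psi_k^\top\,|\,X]=\mu_m\,\Pi_I\,\mathsf R\,\varphi(\omega\mathsf R)\,\Pi_J^\top.$$

By (28), $\|\omega\mathsf R-0\oplus\omega\mathsf R_-\|=O_{\mathbb P}(\omega/\mu_m)=o_{\mathbb P}(1)$. Approximating $\varphi$ uniformly by polynomials, we obtain in operator norm

$$\Gamma=-\mu_m\mathsf R_{II}\,\Upsilon\,\varphi(\omega\mathsf R_-)\,\Pi_J^\top+o_{\mathbb P}(1). \tag{30}$$

Let $\varsigma$ be the spectral measure of $Q_-$ at $e_j$, averaged over $j\in J$. Then

$$\int q\,\mathrm d\varsigma=\frac1p\sum_{j\in J}|x_j|^2=O_{\mathbb P}(\omega),\qquad \int\frac{\mathrm d\varsigma}{1+q}\le\frac\kappa{\mu_{2p}}=O_{\mathbb P}(1/\omega).$$

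By Markov's inequality, half the mass of $\varsigma$ lies in an interval $[\omega/C_1,C_1\omega]$ with $C_1=O_{\mathbb P}(1)$.

Given $X_-$, the $m$ rows of $\Upsilon\varphi(\omega\mathsf R_-)\Pi_J^\top$ are independent centred Gaussian vectors. Row $i$ has mean square

$$\eta_i\,p\int\frac q{(q+\lambda+\omega)^2}\,\varphi\Big(\frac\omega{q+\lambda+\omega}\Big)^2\varsigma(\mathrm dq).$$

Since $\eta_ip\asymp\omega$, this is bounded away from zero in probability. The squared norm of a centred Gaussian vector has variance at most twice its squared mean, so the sum over the rows concentrates. The error in (30) has $m$ rows and hence Frobenius norm $o_{\mathbb P}(\sqrt m)$. We conclude that

$$m/\|\Gamma\|_F^2=O_{\mathbb P}(1). \tag{31}$$

### E.4 Conclusion

Given $X$, the matrices $M_1$ and $M_2$ are independent with mean $n\Gamma$. For a fixed matrix $U$, the variable $\operatorname{tr}U^\top M_e$ is a Gaussian quadratic form. By (29) its variance is at most $O_{\mathbb P}(n)\|U\|_F^2$, uniformly in $U$. Hence

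$$\mathcal T=n^2\|\Gamma\|_F^2+O_{\mathbb P}\big(n^{3/2}\|\Gamma\|_F+n\sqrt{mp}\big).$$

By (26), $n\sqrt{mp}\ll n^2m$. With (31), this shows that $\mathcal T/(n^2m)$ is bounded away from zero in probability under $\mathbb P_{I\cup J}$.

Under $\mathbb P_I\otimes\mathbb P_J$, the $\phi_k$ and the $\psi_k$ come from independent copies of the system. Condition on both data matrices. Then (29) still holds and the cross-covariance is zero, so $\mathcal T=O_{\mathbb P}(n\sqrt{mp})$. Therefore

$$\mathrm{TV}(\mathbb P_{I\cup J},\mathbb P_I\otimes\mathbb P_J)\to1. \tag{32}$$

Finally, let $\nu_1\otimes\nu_2$ be any product law for $(v_I,v_J)$. Let $\pi$ be the minimum of this measure and $\mathbb P_{I\cup J}$, so that its mass is $\epsilon_0=1-\mathrm{TV}(\mathbb P_{I\cup J},\nu_1\otimes\nu_2)$. Its marginals have the form $g_1\nu_1\le\mathbb P_I$ and $g_2\nu_2\le\mathbb P_J$.

Each set $\{g_e<\epsilon_0/4\}$ has $\pi$-mass at most $\epsilon_0/4$. Outside these two sets,

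$$\mathbb P_I\otimes\mathbb P_J\ge(\epsilon_0/4)^2\,\nu_1\otimes\nu_2\ge(\epsilon_0/4)^2\,\pi.$$

Since also $\mathbb P_{I\cup J}\ge\pi$, it follows that

$$\epsilon_0^3/32\le1-\mathrm{TV}(\mathbb P_{I\cup J},\mathbb P_I\otimes\mathbb P_J).$$

By (32), $\epsilon_0\to0$ uniformly over product laws. This proves Theorem 3(ii). ∎
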